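# Learning Voting Trees: The Exact Dimension and Its Dependence on the Number of Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of examples needed to PAC-learn a binary voting tree is governed by the generalized dimension of the class of such trees. We determine this dimension exactly, by a recursion, for every number $m$ of alternatives. With $N=2^{\binom m2}$ the number of tournaments, it equals $N(1-m(m+1)2^{-m}+O(m^44^{-m}))$. For trees with at most $n$ leaves, we show that the dimension is $(1+o(1))\min\{(n-2)\log_2m,\,N\}$ as $m\to\infty$, uniformly over all $n\ge3$. For large $m$, this determines the sample complexity up to a constant factor at every such size.

## Introduction

One way to obtain a voting rule is to learn it. A designer names the desired winner in a number of sample elections, and an algorithm looks for a concise rule that agrees with these answers. The designer's effort is measured by the number of examples, so it is natural to ask precisely how many are needed.

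### Voting Trees and Their Dimension

A *tournament* on a set $A$ of $m$ alternatives specifies, for every two distinct alternatives, which one beats the other. There are $N=2^{\binom m2}$ tournaments. A *voting tree* is a binary tree whose leaves are labeled by alternatives; labels may be repeated or omitted. Given a tournament, each internal node receives the winner of the match between its children, and the alternative at the root is elected.

Let $\mathcal F_m$ be the class of rules computed by voting trees, and $\mathcal F_m^n$ the class computed with at most $n$ leaves. Procaccia, Zohar, Peleg and Rosenschein (2007) bounded the generalized (Natarajan) dimension $D_G$ of these classes. They proved
$$D_G(\mathcal F_m)\ge 2^{\lfloor m/2\rfloor-1}\qquad\text{and}\qquad D_G(\mathcal F_m^n)\le n(\log m+\log n).$$
Here and below, logarithms are to base 2.

### Our Results

We replace the first bound by an equality. Theorem 1 gives a recursion for $D_G(\mathcal F_m)$, whose values for $m=2,\dots,6$ are $1,2,20,414,17374$.

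We then find the dimension, including its leading constant, under any bound $n\ge3$ on the number of leaves. As $m\to\infty$, uniformly in $n$,
$$D_G(\mathcal F_m^n)=\Bigl(1+O\Bigl(\frac{\log\log m}{\log m}\Bigr)\Bigr)\min\bigl\{(n-2)\log m,\;N\bigr\}.\tag{1}$$
For $3\le n\le2^{m/20}$ we prove the finer estimate $(n-2)(\log m+O(1))$. These statements follow from Theorems 2 and 3.

The content of (1) lies in the lower bound. A label consists of $\log m$ bits, and asymptotically all of these bits can be used to choose winners independently. This remains true until the shattered set contains almost every tournament. At that point the tournaments can no longer be tailored to the tree, and we need a construction that works on typical tournaments with negligible overhead.

### Related Work

The closest work is that of Procaccia et al. (2007) and its journal version (2009), which contrast the exponential and the polynomial case. We know of no published determination of either dimension.

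Which rules voting trees can compute was studied by Srivastava and Trick (1996) and Trick (2006). Horan (2012) characterized these rules by a pairwise condition. The underlying algebra was developed by Müller, Nešetřil and Pelant (1975) and Maróti (2002). Our Lemma 2 is a form of this structure theory, and we do not claim it as new. We prove the version we need from a theorem of Pálfy. The lemma gives no useful bound on size. Iglesias, Ince and Loh (2012) used voting trees as gates, building arithmetic modulo 3 on cyclic triangles.

Our size bounds borrow from the synthesis of Boolean formulas. Cutting a truth table into strips is the idea of Lupanov (1960). We adapt two further devices from the work of Lozhkin (see Lozhkin 1996): partitioning a cube so that single variables imitate functions, and selecting a leaf through classes of leaves of bounded entropy. The random recursive amplification in Lemma 4 is in the spirit of Valiant (1984).

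## Preliminaries

**Definition 1.** A class $\mathcal F$ of rules *shatters* a set $S$ of tournaments if one can assign two distinct alternatives to each $T\in S$ so that every way of choosing one of the two, for each $T$, is realized by a rule in $\mathcal F$. The *generalized dimension* $D_G(\mathcal F)$ is the largest size of a shattered set.

We write $x\to y$ if $x$ beats $y$, and $x\cdot y$ for the winner of their match, with $x\cdot x=x$. A voting tree is thus a bracketed product. Unbracketed products are evaluated from left to right. The winner of the tree $t$ in the tournament $T$ is $t(T)$.

A tournament is *strong* if it is strongly connected. The *top cycle* is the strong component whose members beat all other vertices. It is either a single vertex, the *Condorcet winner*, or has at least three vertices. A tree with a leaf in the top cycle elects a member of the top cycle.

A *module* is a nonempty set $M$ such that each vertex outside $M$ beats all of $M$ or none of $M$. Singletons and the whole vertex set are the *trivial* modules. A tournament is *prime* if it has at least three vertices and only trivial modules. Prime tournaments are strong.

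The nonempty fibers of a map that preserves the product are modules. Indeed, if $u\to z\to v$ and $u,v$ have the same image, then so do $u\cdot z=u$ and $v\cdot z=z$. Hence a prime tournament is simple as an algebra: every homomorphism defined on it is constant or injective.

We use two published facts.

**Fact 1** (Gallai 1967). A strong tournament with at least three vertices has a unique partition into modules for which the tournament between the parts is prime.

**Fact 2** (Pálfy; see Kearnes 2009). A simple tournament $Q$ with more than two vertices is functionally complete. That is, every function $Q^j\to Q$ is a bracketed product of variables and constants from $Q$.

**Definition 2.** A *type* over $A$ is a prime tournament $Q$ whose vertices, called *blocks*, are disjoint nonempty subsets of $A$. Their union is denoted by $C(Q)$. A tournament on $A$ *has type $Q$* if its edges between blocks follow $Q$ and every member of $C(Q)$ beats every nonmember.

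If $T$ has type $Q$, then $C(Q)$ is its top cycle. By Fact 1, each tournament without a Condorcet winner has exactly one type.

## Dimension of Large Voting Trees

Let $d_m=D_G(\mathcal F_m)$. Then $d_1=0$, and $d_2=1$ because $\mathcal F_2$ has three members. The sequence is nondecreasing. Let $p_j$ be the number of prime tournaments on $j$ labeled vertices.

**Theorem 1.** *For every $m\ge3$,*
$$d_m=\sum_{\pi}p_{|\pi|}\max\{1,d_{b(\pi)}\},\tag{2}$$
*where $\pi$ ranges over the families of at least three disjoint nonempty subsets of $A$, and $b(\pi)$ is the size of the largest member of $\pi$. Moreover,*
$$d_m=N\Bigl(1-\frac{m(m+1)}{2^m}+O\Bigl(\frac{m^4}{4^m}\Bigr)\Bigr).\tag{3}$$

The proof uses two lemmas. The first limits what a tree can do within a type. The second says that different types can be treated independently.

**Lemma 1.** *If $t$ has a leaf in $C(Q)$, there are a block $t^Q$ of $Q$ and a tree over this block that agrees with $t$ on all tournaments of type $Q$.*

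*Proof.* We use induction on $t$, the case of a leaf being clear. Let $t=t_1\cdot t_2$. If only one factor has a leaf in $C(Q)$, that factor always wins. If both do and their blocks differ, then $Q$ determines which factor wins. If their blocks coincide, multiply the two trees over that block. ∎

**Lemma 2.** *For each type $Q$ over $A$, choose a block $B_Q$ and a tree $t_Q$ over $B_Q$. There is a single tree that, for every $Q$, agrees with $t_Q$ on all tournaments of type $Q$.*

*Proof.* Call a tree *full* if it uses every alternative. Let $R\subseteq\prod_QQ$ consist of the vectors $(t^Q)_Q$ of full trees. This set is closed under coordinatewise products. We first prove that $R=\prod_QQ$.

Multiplying a full tree by an alternative $x$ acts on coordinate $Q$ by a map $\mu_x^Q$. If $x\notin C(Q)$, this is the identity. Otherwise it is multiplication by the block of $x$, which moves at least one block, and moves blocks only to the block of $x$. Since $Q$ is strong, $R$ projects onto each coordinate.

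Suppose that $R$ projects onto $X=Q_1\times\dots\times Q_j$, and let $Q$ be a further type. For $u\in X$, let the *fiber* $R_u$ be the nonempty set of $Q$-coordinates of vectors in $R$ that extend $u$. Call $u,v\in X$ a *step* from $u$ to $v$ if $u\cdot v=v$. As the factors are strong, any element of $X$ can be reached from any other by steps.

*Some fiber has at least two elements.* Otherwise the fibers define a surjective homomorphism $h:X\to Q$. For some $i$ and some setting $y$ of the other coordinates, $\psi=h(\cdot,y):Q_i\to Q$ is nonconstant, and hence injective.

Suppose there is a step from $y'$ to $y$. For $B\in Q_i$, pick $B'$ with $B\to B'$. Then $(B,y)=(B',y)\cdot(B,y')$, so $\psi(B)$ equals $\psi(B')$ or $h(B,y')$. Injectivity excludes the first option. Thus $h(\cdot,y')=\psi$. Repeating the argument shows that $h$ depends only on coordinate $i$.

It follows that $\psi$ is an isomorphism and that $\psi\mu_x^{Q_i}=\mu_x^Q\psi$ for all $x$. By the description of these maps, $C(Q_i)=C(Q)$, and $\psi$ sends the block of each $x$ to the block of $x$. So $Q_i=Q$, a contradiction.

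*Some fiber is all of $Q$.* Let $q=|Q|$, and let $\rho\subseteq Q^q$ consist of the tuples whose entries lie in a common fiber. It contains the constant tuples and is closed under products. By Fact 2, it is closed under every operation on $Q$, applied coordinatewise.

Take $B\ne B'$ in a common fiber. Then $\rho$ contains the $q$ tuples with $B'$ in one position and $B$ elsewhere. A $q$-ary operation applied to these tuples receives a different argument in each position, so it can produce any tuple. In particular, $\rho$ contains a tuple that lists all of $Q$.

*Every fiber is all of $Q$.* If $R_u=Q$ and there is a step from $u$ to $v$, then $Q\cdot R_v\subseteq R_v$. So $R_v$ contains every block that beats one of its members, and $R_v=Q$ because $Q$ is strong. Induction on $j$ now gives $R=\prod_QQ$.

It remains to prescribe the behavior inside the blocks. For each $Q$, choose a block $B'_Q$ beaten by $B_Q$. Fix $Q$, and multiply $t_Q$ successively by one or more full trees whose $Q$-coordinate is $B'_Q$. This does not change the winners on type $Q$. The other coordinates of the multipliers are free, so by a sequence of steps we can bring the coordinate of every type $P\neq Q$ to $B'_P$. Call the resulting tree $u_Q$.

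On a tournament $T$ of type $Q$, the tree $u_Q$ elects $t_Q(T)\in B_Q$, while every other $u_P$ elects a member of $B'_Q$. The product of all the trees $u_Q$ is therefore as required. ∎

*Proof of Theorem 1.* Give a type $Q$ with largest block size $b$ the weight $w(Q)=\max\{1,d_b\}$. The right side of (2) is $W_m=\sum_Qw(Q)$.

If $Q$ has a block of size at least two, take a maximum shattered set over a largest block, and extend each member to a tournament of type $Q$. If all blocks are singletons, take one tournament of type $Q$ and two alternatives in $C(Q)$. By Lemma 2, the union of these sets is shattered. Hence $d_m\ge W_m$.

We prove the converse by induction on $m$. Note that $W_m\ge d_{m-1}+1$. For $m=3$ this reads $2\ge2$. For $m\ge4$, the types that omit a given alternative already have total weight $W_{m-1}=d_{m-1}$, and there are other types.

Let $S$ be shattered. Suppose first that one of the two alternatives assigned to some $T_0\in S$ lies outside the top cycle of $T_0$. Fix $c$ in that top cycle. Every tree that makes this choice at $T_0$ omits $c$, so $S\setminus\{T_0\}$ is shattered by trees over $A\setminus\{c\}$. Any two members of a shattered set receive different winners under some choice, so the restrictions of these tournaments to $A\setminus\{c\}$ are distinct. Thus $|S|\le d_{m-1}+1\le W_m$.

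Otherwise, every member of $S$ has a type, and both of its alternatives lie in its top cycle. Suppose that at least two members have type $Q$. By Lemma 1, each shattering tree elects winners from a single block on these members. All combinations of choices occur, so all the alternatives assigned to these members lie in one block $B$. By Lemma 1 again, their restrictions to $B$ are distinct and are shattered by trees over $B$. Each type therefore contributes at most $w(Q)$ members, which proves (2).

For (3), divide $w(Q)$ equally among the tournaments of type $Q$, and give share $0$ to tournaments with a Condorcet winner. All shares lie in $[0,1]$, and $d_m/N$ is the expected share of a uniformly random tournament.

A given set of size $j$ is a module with probability $2^{-(j-1)(m-j)}$. Summing, a module of size between $3$ and $m-2$ exists with probability $O(m^34^{-m})$. Two given distinct sets with sizes in $\{2,m-1\}$ are both modules with probability $O(4^{-m})$. To see this, fix for each set of size $m-1$ whether its missing vertex wins or loses. The two sets then impose two independent parity conditions on the edges from each of at least $m-4$ vertices to the remaining ones.

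Outside an event of probability $O(m^44^{-m})$, there is thus at most one nontrivial module, and it has size $2$ or $m-1$. For $m\ge5$ this leaves three cases.

- The tournament is prime, or consists of a prime tournament and a vertex that loses to all others. It is alone in its type, and its share is $1$.
- It has a Condorcet winner, and its share is $0$.
- Its only nontrivial module is a pair. It is then strong, and that pair is its only nonsingleton block. Its share is $1/2$.

Up to the stated error, the expected share is $1-m2^{1-m}-\frac12\binom m22^{2-m}=1-m(m+1)2^{-m}$. ∎

**Remark 1.** Counting tournaments by type gives a recursion for $p_j$, with $p_3,\dots,p_6=2,0,264,10320$. Substituting in (2) gives the values in the introduction.

## Dimension of Small Voting Trees

We next limit the number of leaves. Up to an exponential size, the dimension can be located to within a constant per leaf.

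**Theorem 2.** *For $m\ge2$ and $n\ge3$, we have $D_G(\mathcal F_m^n)\le(n-2)(\log m+6)$. If also $n\le2^{m/20}$, then $D_G(\mathcal F_m^n)\ge(n-2)(\log m-17)$.*

*Proof.* Suppose that $d\ge2$ tournaments are shattered. Fix the choices on two of them so that the winners are distinct alternatives $\alpha,\beta$. The remaining $2^{d-2}$ patterns are realized by trees containing both labels. Replacing leaves $x$ by $x\cdot x$, we may assume that these trees have exactly $n$ leaves. There are $\frac1n\binom{2n-2}{n-1}$ shapes, so
$$2^{d-2}\le\frac1n\binom{2n-2}{n-1}\,n(n-1)\,m^{n-2}\le2^{3n-5}m^{n-2}.$$
The upper bound follows, since $3n-3\le6(n-2)$.

For the lower bound we may assume $m>2^{17}$. We will encode bit strings in the labels, and design one tournament to read each bit.

*The shape.* Define a shape $U_\nu$ with $\nu\ge1$ leaves recursively. For $\nu\le5$, take any shape, and give its leaves the *roles* $1,\dots,\nu$. For $\nu\ge6$, let
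$$U_\nu=(U_{\nu_0}\cdot k_0\cdot r_0)\cdot(U_{\nu_1}\cdot k_1\cdot r_1),$$
where $\nu_0=\lfloor(\nu-4)/2\rfloor$, $\nu_1=\lceil(\nu-4)/2\rceil$, and $k_0,r_0,k_1,r_1$ are the roles of four new leaves.

We use $U=U_{n-2}$. The *level* of a leaf is the depth of the recursive call that creates it. The levels are $0,\dots,H$, where $2^H\le n-2$, and level $i$ has at most $5\cdot2^i$ leaves.

*The labels.* Put $s_i=\max\{0,\lfloor\log m\rfloor-6-(H-i)\}$. For each level $i$ and each of the nine roles, reserve a separate *pool* of $2^{s_i}$ alternatives, identified with $\{0,1\}^{s_i}$. Reserve two more alternatives $\alpha,\beta$. Since $H\le m/20$, this uses at most $9(H+1+m/32)+2\le m$ alternatives. We consider the trees $U\cdot\alpha\cdot\beta$ in which each leaf of $U$ is labeled from the pool of its level and role.

*The tournaments.* Fix a leaf $\lambda$ of level $i$ with pool $P$, and an index $1\le j\le s_i$. Let $e_0,\dots,e_{i-1}\in\{0,1\}$ be the branches leading to the call that creates $\lambda$. For $h<i$, let $K_h$ and $R_h$ be the pools of level $h$ with roles $k_{1-e_h}$ and $r_{1-e_h}$. Choose a tournament $T_{\lambda,j}$ in which:

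1. for each $h<i$, the pool $K_h$ beats all pools of levels greater than $h$, and $R_h$ beats $K_h$;
2. $P$ beats all other pools except $K_0,\dots,K_{i-1}$;
3. $\alpha$ beats $\beta$, $\beta$ beats all of $P$, and $\alpha$ beats $x\in P$ exactly when the $j$th bit of $x$ is $1$.

No edge is prescribed twice, so such a tournament exists.

Let $x$ be the label of $\lambda$. In the subtree built by the call that creates $\lambda$, no other leaf uses $P$ and no leaf uses any $K_h$. So $x$ wins this subtree. At each level $h<i$, the alternative $x$ beats the two new leaves on its own side. On the other side, the winner of the recursive call loses to a member of $K_h$, which loses to a member of $R_h$, which loses to $x$. Thus $x$ wins $U$. Finally, $x\cdot\alpha\cdot\beta$ is $\alpha$ if the $j$th bit of $x$ is $1$, and $\beta$ otherwise.

The bits can be chosen independently, so the tournaments $T_{\lambda,j}$ are distinct and form a shattered set. Their number is at least
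$$(n-2)(\log m-7)-\sum_{i=0}^H5\cdot2^i(H-i)\ \ge\ (n-2)(\log m-17).\qquad∎$$

## From Small Trees to Large Trees

The tournaments just constructed are highly structured, and such tournaments are rare. The next theorem shows that the dimension nevertheless continues to grow at the same asymptotic rate until it is nearly $N$.

**Theorem 3.** *For all sufficiently large $m$ and all $n>2^{m/20}$,*
$$D_G(\mathcal F_m^n)\ge\min\bigl\{n(\log m-\log\log m-17),\ (1-3/m)N\bigr\}.$$

We will divide almost all tournaments into cells, shatter each cell economically, and join the resulting trees without duplicating any of them. The last step needs a conditional that works on almost every tournament, and we construct this first. Throughout the section, $m$ is sufficiently large.

### A Conditional of Polynomial Size

We now allow leaves to carry variables, for which alternatives or trees may be substituted.

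Let $I$ be a finite set of variables. Suppose that the values of an assignment $y:I\to A$ induce, in $T$, a strong tournament with at least three vertices. Take the type of this subtournament and replace each block by its preimage under $y$. The result is a type $Q(y,T)$ over $I$ whose blocks cover $I$.

**Lemma 3.** *Let $\Phi$ assign a variable to each type over $I$ whose blocks cover $I$. There is a tree over $I$, depending only on $\Phi$, that elects $y(\Phi(Q(y,T)))$ for all $y$ and $T$ as above.*

*Proof.* Apply Lemma 2 over $I$, taking $t_Q$ to be the leaf $\Phi(Q)$ whenever this is defined. Given $y$ and $T$, orient pairs of variables with different values as in $T$, and other pairs arbitrarily. The resulting tournament on $I$ has type $Q(y,T)$, and $y$ is a homomorphism from it to $T$. ∎

Call $T$ *generic* if, for every three distinct alternatives, each of the eight patterns of wins and losses against them is exhibited by at least $m/9$ other alternatives. By the Chernoff bound, all but an $e^{-\Omega(m)}$ fraction of tournaments are generic.

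**Lemma 4.** *There are a set $G$ of at least $(1-2/m)N$ generic tournaments and a tree $\mathrm{sw}(y_1,y_2,y_3,y_4)$, with $m^{O(1)}$ leaves labeled by alternatives and variables, with the following property. For every $T\in G$ and all $y_1,\dots,y_4\in A$, the tree elects $y_3$ if $y_1=y_2$, and $y_4$ otherwise.*

*Proof.* Fix a constant $K\ge4$ with
$$\eta=(2K+7)^3(8/9)^{K-3}\le1/22.$$
Let $\bar x=(y_1,\dots,y_4,c_1,c_2,c_3)$, where the $c_i$ are distinct fixed alternatives. For now, fix a generic $T$ and the values of the $y_i$. Call a tuple *prime* if its set of entries induces a prime tournament, and call $h\in A^K$ *good* if $(\bar x,h)$ is prime. Our aim is to compute a good tuple.

*Random tuples.* For any fixed $g\in A^K$ and uniform $h\in A^K$,
$$\Pr[(\bar x,g,h)\text{ is not prime}]\le\eta.\tag{4}$$
Indeed, it suffices that for all distinct entries $u,v,z$ there is a fourth entry $w$ such that $u\to w\to v$ and $z$ beats exactly one of $u,w$. A module containing $u$ and $v$ must then contain $w$, and hence $z$. Condition on the values in any three positions. At least $K-3$ entries of $h$ remain independent, and each is a suitable $w$ with probability at least $1/9$. A union bound gives (4).

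*Merging two tuples.* We apply Lemma 3 to $2K+7$ variables standing for $(\bar x,h,h')$, once for each $i\le K$. The $i$th selection rule picks $h_i$ if the blocks meeting the variables of $(\bar x,h)$ induce a prime subtournament of the type, and picks $h'_i$ otherwise. We obtain a $K$-tuple $M(\bar x,h,h')$ of trees of constant size, with two properties.

(a) If $h$ and $h'$ are both good, then $M$ returns $h$. To see this, let $V$ and $V'$ be the sets of entries of $(\bar x,h)$ and $(\bar x,h')$. They are prime and share at least three vertices, so their union is strong. A block of the union containing two members of $V$ would contain all of $V$, and then all of $V'$, which is impossible. So the blocks meeting $V$ induce a copy of the prime tournament on $V$.

(b) If one of $h,h'$ is good and $(\bar x,h,h')$ is prime, then $M$ returns a good tuple. In this case the blocks are just the classes of variables with equal values, so $M$ returns $h$ if it is good and $h'$ otherwise.

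*Amplification.* Let $H_0$ consist of $K$ independent uniformly labeled leaves. Let $H_{j+1}=M(\bar x,H_j,H'_j)$, where $H'_j$ is an independent copy of $H_j$. The distribution of these tuples of trees does not depend on $T$ or on the values of the $y_i$. Let $\varepsilon_j$ be the probability that the value of $H_j$ is not good. We show by induction that $\varepsilon_j\le\eta2^{-j}$.

For $j=0$, apply (4) with $g$ made of entries of $\bar x$. Suppose the claim holds up to $j$. By (a), the value of $H_j$ equals its leftmost copy of $H_0$, except with probability at most $2\sum_{i<j}\varepsilon_i\le4\eta$. So for each fixed $g$, the tuple $(\bar x,g,H_j)$ fails to be prime with probability at most $5\eta$. Using (a), (b) and independence, we get
$$\varepsilon_{j+1}\le\varepsilon_j^2+2\varepsilon_j\cdot5\eta\le11\eta\,\varepsilon_j\le\varepsilon_j/2.$$

Put $J=\lceil5\log m\rceil$. Apply Lemma 3 to $K+7$ variables standing for $(\bar x,h)$, selecting $y_3$ if $y_1,y_2$ lie in the same block and $y_4$ otherwise. Substituting $H_J$ for $h$ gives a random tree with $2^{O(J)}=m^{O(1)}$ leaves. It is correct whenever the value of $H_J$ is good.

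For each generic $T$, the probability of an error on at least one of the $m^4$ inputs is at most $1/m$. Some outcome of the random choices is therefore correct on all inputs for at least a $1-1/m$ fraction of the generic tournaments. Let $G$ consist of these. ∎

### Shattering a Cell

Fix distinct alternatives $\alpha,\beta$. In a given tournament, let $a$ be the winner of their match and $b$ the loser. Set
$$k=\lceil\sqrt m\,\rceil,\qquad \ell=\lceil2\log\log m\rceil,\qquad s=\lfloor\log m-\log\log m\rfloor-7,\qquad L=\lceil2^\ell/s\rceil.$$

**Lemma 5.** *All but an $e^{-\Omega(m)}$ fraction of the tournaments can be partitioned into cells of size $2^{k+\ell}$ such that, for each cell $\Gamma$:*

1. *membership in $\Gamma$ is a conjunction of $O(m^2)$ conditions, each involving at most $\ell+1$ edges;*
2. *every function $\Gamma\to\{\alpha,\beta\}$ is computed on $\Gamma$ by a tree with at most $2^k(L+6)$ leaves.*

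*Proof.* Split $\{0,1\}^\ell$ into $L$ strips of at most $s$ points. Let $\Psi$ be the set of Boolean functions on $\{0,1\}^\ell$ whose zeros all lie in one strip. Every Boolean function on $\{0,1\}^\ell$ is a conjunction of $L$ members of $\Psi$. Since $L\le3\log m$, we have $|\Psi|\le L2^s\le3m/128$. Hence $r=k+\ell+|\Psi|$ is at most $m/20$.

*Cubes.* Fix a list of $\lfloor(m-2)/2\rfloor$ disjoint ordered pairs in $A\setminus\{\alpha,\beta\}$. A pair is *active* if $b$ beats both its members and $a$ beats exactly one. In a random tournament, the pairs are independently active with probability $1/8$. So all but an $e^{-\Omega(m)}$ fraction of tournaments have at least $r$ active pairs.

Reversing both edges between $a$ and an active pair preserves the set of active pairs. Allowing these reversals on the first $r$ active pairs partitions the tournaments just described into *cubes* of size $2^r$. The $i$th coordinate of a cube records whether $a$ beats the first member of the $i$th active pair. The alternatives $a$ and $b$ are constant on each cube.

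Say that an alternative $z$ *represents* a Boolean function on a subset of a cube if, on that subset, $b$ always beats $z$, and $a$ beats $z$ exactly where the function is $1$. The two members of a pair represent its coordinate and the negation of that coordinate.

*Cells.* Name the coordinates of a cube $u\in\{0,1\}^k$, $y\in\{0,1\}^\ell$ and $(v_\psi)_{\psi\in\Psi}$. For each $c\in\{0,1\}^\Psi$, define a cell by the equations
$$v_\psi=\psi(y)\oplus c_\psi\qquad(\psi\in\Psi).$$
These cells partition the cube, and each is parametrized by $(u,y)$. A cube is described by conditions on one or two edges, so property 1 holds. On a cell, each of the functions $u_i$, $\neg u_i$ and $\psi(y)$ is represented by an alternative.

*Trees.* Read $a$ as true and $b$ as false. The product of two truth values is their disjunction. If $z_1,\dots,z_j$ represent functions and $v\in\{a,b\}$, then
$$v\cdot z_1\cdots z_j\cdot b$$
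is the conjunction of $v$ with these functions. Indeed, $b$ survives every match in this chain, and so does $a$ if it beats every $z_i$. Otherwise some $z_i$ reaches the last match and loses to $b$.

Starting from $v=a$, we can thus compute any function of $y$ with $L+2$ leaves. If $z,z'$ represent $u_i,\neg u_i$, then
$$(t_1\cdot z\cdot b)\cdot(t_0\cdot z'\cdot b)$$
selects between truth-valued trees $t_1,t_0$ according to $u_i$, using four extra leaves. Branching on all of $u$ costs $2^k(L+2)+4(2^k-1)\le2^k(L+6)$ leaves in total. ∎

### Joining the Cells

Outside its cell, a tree from Lemma 5 may elect anything. The next lemma erases this outcome at an additive cost.

**Lemma 6.** *Let $\Gamma$ be a cell, and let $t$ be a tree whose winners on $\Gamma$ lie in $\{\alpha,\beta\}$. By adding $m^{O(\log m)}$ leaves to $t$, one obtains a tree that agrees with $t$ on $G\cap\Gamma$ and elects $b$ on every tournament in $G\setminus\Gamma$.*

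*Proof.* All evaluations take place in $G$. The tree $\hat b=\mathrm{sw}(\alpha\cdot\beta,\alpha,\beta,\alpha)$ elects $b$. For each $z\in A$, we build a tree $e_z$ that elects $z$ if $T\notin\Gamma$ and $b\to z$, and elects $b$ otherwise.

To build it, encode true by $\alpha$ and false by $\beta$. The tree $\mathrm{sw}(x\cdot x',x,\cdot,\cdot)$ branches on the edge between $x$ and $x'$. So each condition in Lemma 5(1) can be evaluated by nesting $\mathrm{sw}$ to depth $\ell+1$. The conjunction of $p$ and $q$ is $\mathrm{sw}(p,\alpha,q,\beta)$. A balanced conjunction therefore tests membership in $\Gamma$ with nesting depth $O(\log m)$, and a constant number of further levels gives $e_z$. Each level multiplies the size by $m^{O(1)}$.

With $A=\{z_1,\dots,z_m\}$, consider
$$t\cdot e_{z_1}\cdots e_{z_m}\cdot\hat b.$$
On $G\cap\Gamma$, every added factor equals $b$, so the winner of $t$ survives.

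On $G\setminus\Gamma$, let $Z$ consist of $b$ and the alternatives it beats. The added factors take values in $Z$, so once the current winner is in $Z$, it stays there. If $t$ elects some $x\notin Z$, genericity supplies $z$ with $b\to z\to x$. Then $x$ is eliminated no later than at $e_z$. In either case a member of $Z$ reaches the last match, and $b$ is elected. ∎

*Proof of Theorem 3.* Since $m^{O(\log m)}\le2^k$, Lemmas 5 and 6 handle one cell with at most $\kappa=2^k(L+7)$ leaves.

Choose any collection of cells and any $\{\alpha,\beta\}$-valued function on their union. Multiply the trees obtained for the individual cells. On a tournament of $G$ in this union, one factor elects the desired alternative and all others elect $b$. The product elects the desired alternative. So the members of $G$ in the chosen cells form a shattered set.

The cells together contain at least $(1-3/m)N$ members of $G$. If there are at most $n/\kappa$ cells, we choose them all and are done. Otherwise, choose the $\lfloor n/\kappa\rfloor$ cells with the most members of $G$. These contain at least
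$$(1-3/m)(n/\kappa-1)\,2^{k+\ell}$$
members of $G$. Since $s^2\le2^\ell$,
$$\frac{2^{k+\ell}}{\kappa}=\frac{2^\ell}{L+7}\ge\frac{s}{1+8s/2^\ell}\ge s-8.$$
As $n>2^{m/20}$, we have $2^{k+\ell}=o(n)$. The shattered set therefore has size at least $n(s-9)\ge n(\log m-\log\log m-17)$. ∎

Theorems 2 and 3, together with the trivial bound $D_G(\mathcal F_m^n)\le N$, prove (1). They also determine the number of examples needed in the realizable PAC model.

**Corollary 1.** *For sufficiently large $m$, all $n\ge3$, and $0<\epsilon,\delta\le1/100$, the sample complexity of learning $\mathcal F_m^n$ to error $\epsilon$ with probability $1-\delta$ is*
$$\Theta\Bigl(\frac{\min\{n\log m,N\}+\log(1/\delta)}{\epsilon}\Bigr).$$
*Every learner that returns a consistent member of $\mathcal F_m^n$ attains this bound.*

*Proof.* For a fixed target, rules in $\mathcal F_m^n$ have at most $\min\{(4m)^n,2^N\}$ different error sets. An error set of probability greater than $\epsilon$ is missed by $j$ examples with probability at most $e^{-\epsilon j}$. A union bound gives the upper bound.

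The sets in Theorems 2 and 3 are shattered using two fixed alternatives. So the lower bound $\Omega((d+\log(1/\delta))/\epsilon)$ for binary classes of VC dimension $d\ge2$ applies (Ehrenfeucht et al. 1989). ∎

## Conclusions

The dimension of unrestricted voting trees is given exactly by (2), and falls short of the number of tournaments by an exponentially small fraction. Under a bound $n\ge3$ on the number of leaves, and for large $m$, the dimension grows by asymptotically $\log m$ per leaf. It saturates at $(1+o(1))N/\log m$ leaves.

Our results concern the number of examples, and give no efficient way to find a consistent tree. We also leave open whether the $\log\log m$ term in Theorem 3 can be replaced by a constant, as it can in the range of Theorem 2.
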